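\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Many Cops vs.\ Known and Observed Gamblers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gambler appears at each step at a vertex drawn from a fixed distribution, while cops move along the edges of a connected $n$-vertex graph. Komarov and Winkler proved that for one cop who knows the distribution, the expected capture time with best play is $n$. We prove that for $k\le n$ such cops it is exactly $n/k$ on every connected graph, where the cops choose their starting vertices before the gambler chooses his distribution and may move from the first step on. This answers a question of Geneson. We also show that a few advance samples from the distribution are almost as useful as knowing it. With $t$ samples, one cop achieves expected capture time at most $(1+1/t!)n+1/2$. With a number of samples depending only on $\varepsilon$, any $k\le n$ cops who choose their starting vertices achieve at most $(1+\varepsilon)n/k+4$.
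\end{abstract}

\section{Introduction}
In the cops and robbers game of Nowakowski and Winkler \cite{NW} and Quilliot \cite{Q}, both sides travel along the edges of a graph in full view of each other, and the outcome depends heavily on the graph. Komarov and Winkler \cite{KW} found a pursuit game whose outcome depends only on the number of vertices. Their evader ignores the edges and hops about according to a fixed probability distribution. If a single cop knows this distribution, then the expected capture time with best play is exactly $n$ on every connected $n$-vertex graph. Does the graph still drop out when there are several cops? And how much do the cops need to know?

The rules are as follows. Let $G$ be a connected graph with vertex set $V$ of size $n$, and let $1\le k\le n$. First $k$ cops choose starting vertices, not necessarily distinct. The {\bf gambler} sees these and chooses a probability distribution $p$ on $V$, his {\bf gamble}. On each move, every cop steps to a neighbor or stays where she is, while the gambler, unseen, goes to a vertex drawn independently from $p$. The {\bf capture time} $T$ is the number of the first move after which he shares a vertex with a cop, and the {\bf value} of the game is $\E T$ under best play. The gambler is {\bf known} if the cops are told $p$ before the first move. Following \cite{GQST}, he is {\bf $t$-observed} if they are instead given $t$ independent samples from $p$. We speak of a {\bf frozen start} if the cops are required to stay put on the first move; this is not assumed unless we say so.

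Geneson \cite{G1} introduced the game with several cops. He noted that if the cops could place themselves after learning $p$, they would achieve $n/k$ by sitting on the $k$ likeliest vertices, whereas a start chosen by an adversary can cost them time $n$. For the order of play above he showed that the value is $\Theta(n/k)$, and he asked for its maximum over connected graphs. Geneson, Quines, Slettnes and Tsai \cite{GQST} obtained the upper bound $3n/(k+1)+1$, and nearly sharp results for paths and stars. Their general bound assigns each cop a connected territory, and such territories cannot always be balanced. For instance, if two connected sets cover a spider with three equal legs, one of them has at least $2n/3$ vertices.

We show that against the known gambler {\em the value is exactly $n/k$ for every connected graph and every $k\le n$} (Theorem~\ref{main}). No divisibility is needed. The same strategy is optimal for every nondecreasing convex function of the capture time, and for the probability of capture by any deadline of at least $n/k$ moves. The latter answers the deadline question of \cite{GQST} for the known gambler in that range. (Algorithms for best play against a given gamble appear in \cite{Tsai,QSTG}.) With a frozen start and $k<n$, the maximum value over connected graphs is exactly $1+(n-1)/k$ (Theorem~\ref{frozen}). Thus Geneson's question is settled under either convention for the first move, and $k=1$ gives the theorem of Komarov and Winkler.

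For one cop against the observed gambler, it was shown in \cite{GQST} that one sample gives expected capture time at most $3n/2$ from a central vertex, and that $\omega(n^2)$ samples give $(1+o(1))n$. The strategies studied there can still take $(3/2-o(1))n$ with $o(\sqrt n)$ samples. We show that two samples give at most $1.12n+1/2$, and that $t$ samples give at most $(1+1/t!)n+1/2$, from any starting vertex (Theorem~\ref{runs}). In particular $\omega(n^2)$ can be replaced by $\omega(1)$. Finally, $k$ cops can achieve $(1+\varepsilon)n/k+4$ with a number of samples that depends on neither $n$ nor $k$ (Theorem~\ref{both}). In the network application suggested in \cite{KW}, where programs patrol a set of ports to intercept a hostile packet, this means that the record of past attacks need not grow with the network.

\section{Many cops \& known gambler on a tree}
In this section $G$ is a rooted tree. We write $u<v$ if $u$ is a proper ancestor of $v$, and $B_v=\{u: u\ge v\}$ for the branch at $v$. Each vertex has a weight $w(v)\ge0$, and $w(U)$ is the total weight of a set $U$. Our aim is to let $k$ cops collect weight $w(V)$ in time $n/k$, where a vertex pays its weight on every move on which it is occupied.

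A {\bf route} $X$ is a nonempty chain $x_1<\dots<x_r$ together with a real {\bf duration} $a\ge0$. We put $x_i=x_r$ for $i>r$, and define the {\bf yield} of $X$ to be
$$\int_0^a w(x_{\lceil s\rceil})\,ds.$$
Consecutive vertices of a route need not be adjacent. The first lemma lets us transfer time between two routes, provided we let the weights decide which route receives it.

\begin{lemma}\label{exchange}
Let $X$ and $Y$ be routes of durations $a$ and $b$, and let $0\le c\le\min(a,b)$. Without lowering their total yield, we can give one of them duration $c$, and replace the other by an initial segment of itself with duration $a+b-c$.
\end{lemma}

\begin{proof}
If $a=b=c$ there is nothing to do. Otherwise let $z$ be a heaviest vertex among the $x_{\lceil s\rceil}$ with $c<s\le a$ and the $y_{\lceil s\rceil}$ with $c<s\le b$. By symmetry, suppose $z=x_{\lceil s_0\rceil}$ with $c<s_0\le a$. Cut $X$ off after $z$ and give it duration $a+b-c$, and give $Y$ duration $c$. The new $X$ agrees with the old one up to time $s_0$ and is at $z$ afterwards, so it gains at least $(b-c)w(z)$. The route $Y$ loses at most this much.
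\end{proof}

We now give each route a {\bf post} $x_0\le x_1$, where its cop will start. Being the post does not make a vertex part of the route. The route {\bf skips} $u$ if $x_{i-1}<u<x_i$ for some $i\ge1$. A {\bf sentry} at $u$ is a route whose post and only vertex are both $u$. A family of routes is {\bf proper} if the routes are pairwise vertex-disjoint, and every skipped vertex is skipped by just one route and has a sentry in the family. Different routes may have the same post.

\begin{lemma}\label{shift}
Given a proper family of $k$ routes, $k$ cops starting at their posts can move so that, for every $i\ge1$, after move $i$ they occupy the $k$ distinct vertices $x_i$ of the routes.
\end{lemma}

\begin{proof}
Suppose a route calls for going from $x_{i-1}$ to $x_i\ne x_{i-1}$. Each interior vertex of the path between them holds a sentry's cop. These cops and the route's own cop all take one step down the path, and then trade roles. The interior vertices are again occupied, and so is $x_i$. No sentry is needed by two routes, so this can be done for all routes at once.
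\end{proof}

\begin{lemma}\label{cover}
Let $G$ be a tree on $n$ vertices with root $\rho$.
\begin{enumerate}
\item[(a)] For $1\le k\le n$ there is a multiset of $k$ posts, including $\rho$, with the following property. For every $w\ge0$ there is a proper family of $k$ routes with these posts, each of duration $n/k$, whose total yield is at least $w(V)$.
\item[(b)] For $1\le k<n$ the same holds with durations $(n-1)/k$ and total yield at least $w(V)-w(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a real $m\ge1$, and temporarily give $\rho$ a parent. Working up from the leaves, we build for each $v\in V$ a proper family of routes in $B_v$ such that:
\begin{itemize}
\item the total duration is $|B_v|$ and the total yield is at least $w(B_v)$;
\item one route, called {\em open}, is posted at the parent of $v$ and has duration in $(0,m]$;
\item the other routes, called {\em closed}, are posted in $B_v$ and have duration $m$.
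\end{itemize}
Closed routes, which include all the sentries, are never changed again.

If $v$ has no children, take the one-vertex route $(v)$, open and of duration 1. Otherwise start with the union of the families of the children of $v$. It is proper, and its open routes are posted at $v$.

{\em Stage 1: merging.} As long as there are two open routes, of durations $a$ and $b$, apply Lemma~\ref{exchange} to them with $c=\max(0,a+b-m)$. If $c=0$, discard the route of duration 0 and leave the other open. If $c>0$, close the route that receives duration $a+b-c=m$ and leave the other open. Cutting or discarding an open route preserves properness. We end with a single open route $X$, posted at $v$, of some duration $a\in(0,m]$.

{\em Stage 2: adding $v$.} If $a+1\le m$, prefix $v$ to $X$, increase its duration by 1, and post it at the parent of $v$. The yield grows by $w(v)$ and no new vertex is skipped.

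If $a+1>m$, apply Lemma~\ref{exchange} to $X$ and the route $(v)$ of duration 1, with $c=a+1-m$. Note that $0<c\le\min(a,1)$. The route that receives duration $m$ is closed and posted at $v$. The other is open and posted at the parent of $v$. If the open route is $(v)$, no new vertex is skipped. If it is $X$, then $X$ now skips $v$; but in that case $(v)$ is a sentry, and no other route skips $v$. Either way the family is proper, which completes the construction.

At each step, the weights decide only which of two routes plays which role. The durations of the open routes, and the number of routes closed at each vertex, do not depend on $w$. Hence neither does the multiset of posts.

For (a), take $m=n/k$. The family for $\rho$ has total duration $km$, so its open route has duration $m$ and there are $k$ routes. Move the post of the open route down to $\rho$; this skips no new vertex. For (b), take $m=(n-1)/k$ and stop after Stage 1 at $\rho$. Again the total duration is $km$, and the open route is already posted at $\rho$.
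\end{proof}

\section{Many cops \& known gambler on a general graph}
To turn yield into capture time we regard the whole team as a single searcher, as was done for paths in \cite[Lemma~21]{GQST}. As in \cite{KW}, the searcher advances for a while and then stops for good. We write $y_+=\max(y,0)$.

\begin{lemma}\label{stop}
Let $m\ge1$ be real. Suppose the cops can move so that the set they occupy after move $i$ has probability $q_i$ under the gamble, where $\int_0^m q_{\lceil s\rceil}\,ds\ge1$. Let them follow this plan until they reach a position maximizing $q_i$ over $1\le i\le\lceil m\rceil$, and then stay there. Then
\begin{enumerate}
\item[(a)] $\Pr(T>h)\le(1-1/m)^h$ for every integer $h\ge m$;
\item[(b)] $\E(T-h)_+\le m(1-1/m)^h$ for every integer $h\ge0$. In particular, $\E T\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q\ge1/m$ be the maximum, and from now on let $q_i$ refer to the positions actually occupied. Stopping has not lowered the integral, $q_i\le q$ for all $i$, and $q_i=q$ for $i\ge\lceil m\rceil$. Put $Q_h=q_1+\dots+q_h$ and $S_h=\Pr(T>h)$. For $h\ge1$, the arithmetic--geometric mean inequality gives
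\begin{equation}\label{amgm}
S_h=\prod_{i=1}^h(1-q_i)\le(1-Q_h/h)^h.
\end{equation}
If $h\ge m$, then $Q_h\ge1+(h-m)q\ge h/m$. This proves (a). Since $\E(T-h)_+=\sum_{j\ge h}S_j$, it also proves (b) for $h\ge m$.

Now let $0\le h<m$. We have
\begin{equation}\label{deficit}
0\le\sum_{i>h}(q-q_i)=\int_h^m(q-q_{\lceil s\rceil})\,ds\le(m-h)q-1+Q_h.
\end{equation}
Capture occurs with probability 1, so $\sum_{i>h}S_{i-1}q_i=S_h$. Therefore
$$q\,\E(T-h)_+=S_h+\sum_{i>h}S_{i-1}(q-q_i)\le S_h\bigl((m-h)q+Q_h\bigr),$$
that is,
\begin{equation}\label{tail}
\E(T-h)_+\le S_h\,(m-h+Q_h/q).
\end{equation}
For $h=0$ this is (b). For $h\ge1$, set $x=Q_h/h$. If $x\ge1/m$, then (b) follows from (\ref{amgm}), (\ref{tail}) and $Q_h\le hq$. If $x<1/m$, then $hx<1$ and (\ref{deficit}) gives $q\ge(1-hx)/(m-h)$. Hence
$$\E(T-h)_+\le(m-h)\frac{(1-x)^h}{1-hx}.$$
The right side is nondecreasing for $0\le x\le1/m$, since its logarithmic derivative is $h/(1-hx)-h/(1-x)\ge0$. At $x=1/m$ it equals $m(1-1/m)^h$.
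\end{proof}

\begin{theorem}\label{main}
For every connected $n$-vertex graph and every $1\le k\le n$, the value of the game between $k$ cops and the known gambler is exactly $n/k$.

More precisely, let $\Gamma$ be a geometric random variable on $\{1,2,\dots\}$ with mean $n/k$. The cops have a starting position and a strategy that ensure, for every gamble,
$$\E\varphi(T)\le\E\varphi(\Gamma)\qquad\text{and}\qquad\Pr(T\le h)\ge1-(1-k/n)^h$$
for all nondecreasing convex functions $\varphi$ and all integers $h\ge n/k$. The uniform gamble ensures the reverse inequalities, whatever the cops do.
\end{theorem}

\begin{proof}
Against the uniform gamble, each move succeeds with conditional probability at most $k/n$. So $T$ stochastically dominates $\Gamma$, which gives the last assertion.

The cops choose a rooted spanning tree and start at the posts of Lemma~\ref{cover}(a). When they learn $p$, they take the routes for $w=p$. By Lemma~\ref{shift}, the hypothesis of Lemma~\ref{stop} holds with $m=n/k$. Part (a) of that lemma is the bound on $\Pr(T\le h)$, and part (b) says that $\E(T-h)_+\le\E(\Gamma-h)_+$ for all $h\ge0$. On the positive integers, a nondecreasing convex function has the form $\varphi(y)=\varphi(1)+\sum_{h\ge1}c_h(y-h)_+$ with all $c_h\ge0$. The bound on $\E\varphi(T)$ follows.
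\end{proof}

When $k=1$ the only post is the root, which is arbitrary, so a lone cop may start anywhere.

The {\bf throttling number} of the known gambler is the minimum over $k$ of $k$ plus the value of the game with $k$ cops. It was known to lie between $2\sqrt n$ and $\frac{\sqrt{42}}{2}\sqrt n+O(1)$; see \cite{GQST,G2}. Since more than $n$ cops are of no use, Theorem~\ref{main} determines it.

\begin{corollary}
On every connected $n$-vertex graph, the throttling number of the known gambler is $\min_{1\le k\le n}(k+n/k)=2\sqrt n+O(1)$.
\end{corollary}

The worst case for a frozen start can also be found exactly.

\begin{theorem}\label{frozen}
Let $1\le k<n$. With a frozen start, the value of the game between $k$ cops and the known gambler is at most $1+(n-1)/k$ on every connected $n$-vertex graph. Equality holds on the star $K_{1,n-1}$.
\end{theorem}

\begin{proof}
The cops start at the posts of Lemma~\ref{cover}(b) in a spanning tree. The first move covers probability at least $p(\rho)$, and after it they follow the routes for $w=p$. Thus Lemma~\ref{stop} applies with $m=1+(n-1)/k$.

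On the star, suppose $j$ cops start at the center. Then at least $N=n-1-k+j\ge j$ leaves are vacant. If $N=0$, then $j=0$ and $k=n-1$, and by sitting at the center the gambler gets $T\ge2=1+(n-1)/k$. Otherwise he gambles uniformly on $N$ vacant leaves. The first move fails, the second succeeds with probability at most $j/N$, and each later one succeeds with conditional probability at most $k/N$. Hence
$$\E T\ge2+\Bigl(1-\frac jN\Bigr)\frac Nk=1+\frac{n-1}{k}.\qedhere$$
\end{proof}

\section{One cop \& observed gambler}
Suppose now that a single cop has only samples $X_1,\dots,X_t$ from the gamble. She roots a spanning tree at her starting vertex, finds the largest $r\le t$ such that
$$X_1<X_2<\dots<X_r,$$
and takes $Z=X_r$ as her target. She spends the first move at the root, walks straight down to $Z$, and waits there. We call this the {\bf run strategy}. For $t=1$ it is the Watch-Move-Wait strategy of \cite{GQST}. The use of a monotone run to produce the terms of an exponential series goes back to von Neumann \cite{vN}. Here the series compensates for the chance that the game ends while the cop is on her way.

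\begin{theorem}\label{runs}
On any connected $n$-vertex graph, from any starting vertex and even with a frozen start, one cop can capture the $t$-observed gambler $(t\ge1)$ in expected time at most
$$\Bigl(1+\frac1{t!}\Bigr)n+\frac12.$$
For $t=2$ she can achieve at most $1.12n+1/2$. If she may request samples one at a time before the first move, she can achieve at most $n+1/2$ while using fewer than $e=2.718\ldots$ samples on average.
\end{theorem}

\begin{proof}
Fix a vertex $v$. We bound the expected number $M_v$ of moves that the run strategy spends at $v$, up to and including capture. Let $A$ be the set of proper ancestors of $v$, and put
$$x=p(A),\qquad d=p(B_v\setminus\{v\})\le1-x,\qquad\sigma=\prod_{u\in A}(1-p(u)).$$
Let $f_j$ be the $j$th elementary symmetric function of the numbers $p(u)$, $u\in A$. Let $F_j=f_0+\dots+f_j$, with $f_0=1$ and $f_{-1}=F_{-1}=0$. Since $A$ is a chain, $f_j$ is the probability that $X_1<\dots<X_j<v$.

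We have $Z>v$ exactly when $X_1<\dots<X_j\le v<X_{j+1}$ for some $0\le j\le t-1$, and these events are disjoint. Hence
$$\Pr(Z>v)=d\sum_{j=0}^{t-1}\bigl(f_j+p(v)f_{j-1}\bigr)=d\bigl(F_{t-1}+p(v)F_{t-2}\bigr).$$
We have $Z=v$ exactly when the run reaches $v$, and either the next sample is not a proper descendant of $v$ or there is no next sample. Hence
$$\Pr(Z=v)=p(v)\bigl((1-d)F_{t-2}+f_{t-1}\bigr).$$
Given a target $Z\ge v$, the cop reaches $v$ with probability $\sigma$. She then spends one move there if $Z>v$, and $1/p(v)$ moves on average if $Z=v$. The second case has probability 0 if $p(v)=0$. In any event,
\begin{equation}\label{occ}
M_v\le\sigma\bigl(F_{t-1}+d\,f_{t-1}+p(v)\,d\,F_{t-2}\bigr).
\end{equation}
For every $j$,
$$\sigma F_j\le\prod_{u\in A}(1-p(u))(1+p(u))\le1.$$
Also, because $t(1-x)x^{t-1}$ is a binomial probability,
$$d\,f_{t-1}\le\frac{(1-x)x^{t-1}}{(t-1)!}\le\frac1{t!}.$$
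Thus $M_v\le1+1/t!+p(v)d$. The sum of $p(v)d$ over all $v$ is the probability that the first of two independent samples is a proper ancestor of the second, which is at most $1/2$. Since $\E T=\sum_vM_v$, the first bound follows.

For $t=2$, use $\sigma\le e^{-x}$ in (\ref{occ}) to get $M_v\le e^{-x}(1+2x-x^2)+p(v)d$. On $[0,1]$ the first term is largest at $x=2-\sqrt3$, where it equals $2(\sqrt3-1)e^{\sqrt3-2}<1.12$.

Finally, take $t=n+1$. Then $f_{t-1}=0$, so $\E T\le n+1/2$. The cop needs to see $X_{j+1}$ only if $X_1<\dots<X_j$, which by symmetry has probability at most $1/j!$. She therefore requests at most $\sum_{j=0}^n1/j!<e$ samples on average.
\end{proof}

\section{Many cops \& observed gambler}
With several cops we use the samples differently: the cops draw a short list of plans at random, and the samples select a good one. For this we need plans whose merit can be estimated from few samples, so we limit the credit a plan receives for any one vertex.

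A {\bf schedule} is a finite sequence of moves of the team. If $N(v)$ is the number of these moves after which $v$ is occupied, the {\bf $K$-score} of the schedule for weights $w$ is
$$\sum_vw(v)\min(N(v),K).$$
In the lemmas below, $m=n/k$ and $0<\varepsilon\le1/10$. All implied constants are absolute. We begin with a version of the tree-splitting lemma of \cite{G1}.

\begin{lemma}\label{split}
For any integer $1\le s\le n$, the vertices of an $n$-vertex tree can be partitioned into parts of sizes between $s$ and $3s$, each of which spans a subtree after the addition of at most one vertex.
\end{lemma}

\begin{proof}
Root the tree. While more than $3s$ vertices remain, take a lowest vertex $v$ with at least $s$ proper descendants. The branch at each child of $v$ has at most $s$ vertices, so some union of these branches has size in $[s,2s)$. Remove this union and make it a part; together with $v$ it spans a subtree. The tree that finally remains is the last part.
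\end{proof}

\begin{lemma}\label{thin}
Let $k\le n$ cops start at the posts of Lemma~\ref{cover}(a) in an $n$-vertex tree. There is an integer $K=O(k^2/\varepsilon^3)$ such that, for every $w\ge0$, they have a schedule of length at most $(1+7\varepsilon)m+1$ with $K$-score at least $(1-\varepsilon)w(V)$.
\end{lemma}

\begin{proof}
Put
$$s=\lfloor\varepsilon m\rfloor,\quad D=\lceil2k/\varepsilon^2\rceil,\quad g=\lfloor s/(kD)\rfloor,\quad K=\lceil8kD/\varepsilon\rceil.$$
If $g=0$, then $\varepsilon m<kD$ and so $\lceil m\rceil\le K$. In this case it suffices to follow the routes of Lemma~\ref{cover}(a) for $\lceil m\rceil$ moves.

Suppose $g\ge1$. Then $s\ge k$, $s\ge\varepsilon m/2$ and $g\ge\varepsilon m/(4kD)$, so $Kg\ge2m\ge\lceil m\rceil$. Apply Lemma~\ref{split} with this $s$. There are at most $n/s\le2k/\varepsilon$ parts, and a cop in a part can tour it in at most $6s$ moves. Let $H_P$ consist of the $kg$ heaviest vertices of the part $P$, and let $H$ be the union of the sets $H_P$.

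First suppose $w(H)\ge\varepsilon w(V)$. Then some part $P$ has $w(H_P)\ge w(V)/D$. Any given vertex can be reached by some cop within $\lceil m\rceil$ moves, as we see by applying Lemmas~\ref{shift} and~\ref{cover} with all the weight on that vertex. So one cop can go to $P$ and tour it, pausing for $D$ moves at each vertex of $H_P$. This takes at most $\lceil m\rceil+6s+Dkg\le\lceil m\rceil+7s$ moves and scores at least $Dw(H_P)\ge w(V)$.

Now suppose $w(H)<\varepsilon w(V)$. Let $w'$ equal $0$ on $H$ and $w$ elsewhere. Take the routes of Lemma~\ref{cover}(a) for $w'$, dropping any vertices after the $\lceil m\rceil$th. Divide each $H_P$ into $k$ groups of size $g$, one for each cop. The cop of a route $x_1<\dots<x_r$ walks from her post through $x_1,\dots,x_r$, without help from sentries, spending a move at $x_1$ even if it is her post. This takes at most $r+k$ moves, since at most $k$ vertices are skipped. She then tours the part $P$ containing $x_r$, pausing for a total of $\lceil m\rceil-r$ moves on her own group in $H_P$, and for at most $K$ moves at each vertex. This is possible because $Kg\ge\lceil m\rceil$. She is finished within $\lceil m\rceil+k+6s\le\lceil m\rceil+7s$ moves.

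Each vertex of $H_P$ has $w$-weight at least $w'(x_r)$. So her route vertices outside $H$, together with her pauses, contribute at least
$$\sum_{i=1}^rw'(x_i)+(\lceil m\rceil-r)w'(x_r)$$
to the score, and this is at least the yield of her route. Different cops are credited with disjoint sets of vertices. The score is therefore at least $w'(V)\ge(1-\varepsilon)w(V)$.
\end{proof}

Next we remove the dependence of $K$ on $k$.

\begin{lemma}\label{districts}
There is an integer $K=O(\varepsilon^{-5})$ such that, on any connected $n$-vertex graph, $k\le n$ cops have a starting position from which:
\begin{enumerate}
\item[(a)] for every gamble, some schedule of length at most $(1+O(\varepsilon))m+1$ has $K$-score at least $1-\varepsilon$;
\item[(b)] some schedule of length $O(m/\varepsilon)$ visits every vertex and returns to the starting position.
\end{enumerate}
\end{lemma}

\begin{proof}
Pass to a spanning tree. If $k\le2/\varepsilon$, use Lemma~\ref{thin} for (a) and a depth-first tour for (b).

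Otherwise apply Lemma~\ref{split} with $s=\lceil m/\varepsilon\rceil\le2m/\varepsilon<n$. To a part of size $n_i$ assign $k_i=\lfloor n_i/m\rfloor$ cops. This uses at most $k$ cops, and any others stay idle. We have $(1-\varepsilon)n_i/m\le k_i\le6/\varepsilon$. The subtree belonging to the part has at most $n_i+1\le(1+\varepsilon)n_i$ vertices, hence at most $\frac{1+\varepsilon}{1-\varepsilon}m$ vertices per cop.

Apply Lemma~\ref{thin} in each subtree, with weights equal to $p$ on the part and $0$ on the added vertex, and run the schedules simultaneously. The parts are disjoint, and a score cannot fall when $K$ or the numbers $N(v)$ increase. This gives (a). For (b), one cop tours each subtree.
\end{proof}

\begin{theorem}\label{both}
For $0<\varepsilon\le1/2$ there is an integer $t=O(\varepsilon^{-14}\log(1/\varepsilon))$ with the following property. On every connected $n$-vertex graph and for every $1\le k\le n$, a team of $k$ cops who choose their starting position can capture the $t$-observed gambler in expected time at most $(1+\varepsilon)n/k+4$, even with a frozen start.
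\end{theorem}

\begin{proof}
A frozen start costs at most one move. After rescaling $\varepsilon$, it is thus enough to prove $\E T\le(1+O(\varepsilon))m+3$ for $\varepsilon\le1/10$ and an ordinary start.

The cops start as in Lemma~\ref{districts}. Let $\ell=\lceil\varepsilon m\rceil$. Pad the schedules of Lemma~\ref{districts}(a) to a common length $J\ell$, where
$$J=O(1/\varepsilon),\qquad J\ell\le(1+O(\varepsilon))m+2.$$
We view each schedule of this length as $J$ consecutive {\em windows} of $\ell$ moves.

{\em Choosing a schedule.} There are finitely many schedules of length $J\ell$, and the $K$-score is linear in $p$. By the minimax theorem for matrix games, there is one distribution on these schedules whose expected $K$-score is at least $1-\varepsilon$ for every gamble. Scores lie in $[0,K]$, so a schedule drawn from it scores at least $1-2\varepsilon$ with probability at least $\varepsilon/K$. The cops draw $I=\lceil2(K/\varepsilon)\ln(1/\varepsilon)\rceil$ schedules independently. With probability at least $1-\varepsilon^2$, one of them scores at least $1-2\varepsilon$. The $K$-scores of its windows then also sum to at least $1-2\varepsilon$.

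The $K$-score of a window is the mean under $p$ of a known function with values in $[0,K]$, and the cops estimate it by the average over their $t$ samples. By Hoeffding's inequality \cite{H}, the error exceeds $\eta$ with probability at most $2\exp(-2t\eta^2/K^2)$. Take $\eta=\varepsilon/J$. For a suitable $t=O(\varepsilon^{-14}\log(1/\varepsilon))$, all $IJ$ errors are at most $\eta$ with probability at least $1-\varepsilon^2$. Call the draws and samples {\em good} if both of these likely events occur.

The cops rate each window by $(\text{estimate}-\eta)_+$, and choose the schedule whose ratings $b_1,\dots,b_J$ have the largest sum $B$. In the good case each rating lies between the window's score minus $2\eta$ and its score, so $B\ge1-4\varepsilon$. Let $b=b_{j^*}\ge B/J$ be the largest of the $b_j$.

{\em The pursuit.} In the first phase, the cops play windows $1,\dots,j^*$ and then repeat the positions of window $j^*$, alternately backward and forward. This phase ends after $J\lceil4\ln(1/\varepsilon)\rceil$ windows in all, which is $O(m/\varepsilon)$ moves. In the second phase they retrace their steps to the start and repeat the schedule of Lemma~\ref{districts}(b) forever. Each repetition covers total probability at least 1, so it succeeds with probability at least $1-1/e$. Whatever the draws and samples, the expected length of the second phase, given that it is reached, is therefore $O(m/\varepsilon)$.

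{\em The capture time.} Condition on good draws and samples. Put $\beta_j=b_j$ for $j<j^*$ and $\beta_j=b$ for $j\ge j^*$, and let
$$S(y)=\exp\Bigl(-\int_0^y\beta_{\lceil s\rceil}\,ds\Bigr).$$
The probabilities covered by the moves of a window sum to at least its score. So the gambler survives the first $j$ windows of the first phase with probability at most $S(j)$. Since $\int_0^\infty S(y)\beta_{\lceil y\rceil}\,dy=1$ and $S\le1$,
$$b\int_0^\infty S(y)\,dy\le1+\sum_{j\ge1}(b-\beta_j)\le1+Jb-B\le Jb+4\varepsilon.$$
As $b\ge(1-4\varepsilon)/J$, the integral is at most $J/(1-4\varepsilon)$. The expected number of moves made in the first phase is thus at most
$$\ell\sum_{j\ge0}S(j)\le\ell+\frac{J\ell}{1-4\varepsilon}\le(1+O(\varepsilon))m+3.$$
Moreover, the $\beta_j$ in each successive block of $J$ windows sum to at least $B\ge1/2$, so the second phase is reached with probability at most $\varepsilon^2$.

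Finally, the draws and samples fail to be good with probability at most $2\varepsilon^2$. This failure and the second phase together add at most $3\varepsilon^2\cdot O(m/\varepsilon)=O(\varepsilon m)$ to $\E T$.
\end{proof}

By the uniform gamble, no number of samples brings the expected capture time below $n/k$. We have not tried to optimize the exponent 14, and we do not know how few samples are really needed. Could a single sample already give one cop $n+o(n)$ on every connected graph?

\end{document}
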